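\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage{algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\al}{\bar\alpha}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Safe Switching with Minimax-Optimal Regret:\\ LQR Setting with Unknown Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an externally forced switched system, the controller must pass through a sequence of modes that it does not choose, and must dwell in each one long enough to keep the state from growing. We study this problem for $m$ unknown linear-quadratic modes and $n$ switches, with each mode announced one switch ahead. The benchmark knows the dynamics and uses the Riccati gains with their mode-dependent dwell times. The best known regret bound against its accumulated cost is $\tilde{\mathcal O}(m^{1/4}n^{3/4}+n_{\rm mal})$, where $n_{\rm mal}$ counts the so-called malignant switches. We give a safe polynomial-time algorithm whose expected regret is $\mathcal O(\sqrt{mn})$ plus a system-dependent term that does not grow with $n$. A second version, with running time exponential in $m\ln m$, has regret $\mathcal O(\sqrt{nm\ln m})+\tilde{\mathcal O}(m)$ uniformly over systems. We prove matching lower bounds for both leading terms. In particular, the minimax regret of safe switching has exact order $\sqrt{nm\ln m}$.
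\end{abstract}

\section{Introduction}
\IEEEPARstart{L}{earning} to control a single unknown linear-quadratic regulator (LQR) is by now well understood. Regret of order $\sqrt T$ over $T$ steps is achievable up to logarithms \cite{ay,ckm,mania} and cannot be avoided \cite{sf,cck}. Switched systems add a difficulty of their own, because moving quickly between stable closed loops can destabilize the plant \cite{liberzon}. The usual remedy is a minimum dwell time, which depends on the model that is being learned.

Chekan and Langbort \cite{cl} posed this as a regret problem. An external entity announces the next of $m$ modes, and the controller decides how to actuate and when to switch, subject to a bound on the growth of the state. They stated a regret bound of $\mathcal O(m\sqrt n)$ for $n$ switches. That bound refers to a steady-state formula for the cost of the benchmark, and Proposition~\ref{prop:steady} below shows that no algorithm can guarantee sublinear regret against this formula. The later work of Chekan, Etesami and Langbort \cite{cel} compares with the cost that the same benchmark actually accumulates, and obtains $\mathcal O(m^{1/4}n^{3/4}+n_{\rm mal})$ up to logarithms. Here $n_{\rm mal}$ is the number of switches they call malignant, so the bound is linear in $n$ when a fixed fraction of the switches is of this kind. We use the same comparison as \cite{cel}. The contributions are the following.
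\begin{itemize}
\item We give a safe polynomial-time algorithm with expected regret $\mathcal O(\sqrt{mn})$ plus a term independent of $n$. The bound has no $n_{\rm mal}$ term and no logarithm of $n$, and it includes all exploration costs.
\item The additive term depends on how close the benchmark dwell times are to a rounding threshold. A slower version of the algorithm removes this dependence and has regret $\mathcal O(\sqrt{nm\ln m})+\tilde{\mathcal O}(m)$.
\item We prove lower bounds of $\Omega(\sqrt{mn})$ for Gaussian systems far from any threshold, and of $\Omega(\sqrt{nm\ln m})$ in general.
\end{itemize}

Other regret results for switched systems concern different protocols. In Markov jump systems \cite{sattar}, the modes are random and the switching times cannot be chosen. In \cite{li,nakamura}, the learner switches among given candidate controllers under a fixed dwell time, and \cite{nakamura} does so with exponential weights. The work \cite{cl2} treats switching between subsets of actuators.

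Our method combines several known ideas. The closed loop in use can be identified faster than the full model \cite{sf}. Strong convexity makes online optimization of a controller only quadratically sensitive to model error \cite{ssh}, and policy parameters can be adapted online through gradients of the past cost \cite{lin}. A fallback controller keeps the expected regret finite \cite{cck}. We also use the rarely switching form of exponential weights from \cite{geulen}. The lower bounds build on the two-point example of \cite{cck} and the binary-search argument of \cite{bendavid}. Section~\ref{sec:overview} describes the obstacles that are specific to safe switching.

\textbf{Paper Structure.} Section~\ref{sec:problem} states the problem and Section~\ref{sec:known} describes the benchmark. Section~\ref{sec:prelim} collects preliminaries and defines regret. The algorithm is in Section~\ref{sec:alg} and the guarantees are in Section~\ref{sec:results}. The Appendix contains the remaining proofs.

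\textbf{Notations.} We write $|\cdot|$ for the Euclidean and Frobenius norms and for cardinality, $\|\cdot\|$ for the operator norm, and $A\bullet B=\tr(A^\top B)$. The extreme eigenvalues are $\underline\lambda$ and $\overline\lambda$. For a random $Z$, $\|Z\|_q=(\E|Z|^q)^{1/q}$. The map $\proj_\varepsilon$ is the projection onto $\{Y:|Y|\le\varepsilon\}$.

\section{Problem Statement and Formulation}\label{sec:problem}
Let $\mathcal M$ be a set of $m\ge2$ modes. While mode $i$ is active, the state $x_t\in\mathbb R^d$ and the input $u_t\in\mathbb R^{d_u}$ obey
\begin{equation}
x_{t+1}=A_*^ix_t+B_*^iu_t+\omega_{t+1},\qquad c_t=x_t^\top Q^ix_t+u_t^\top R^iu_t .
\end{equation}
The cost matrices are known, $\Theta_*^i=(A_*^i\;\,B_*^i)$ is unknown, and $x_0$ is deterministic. We write $z_t=(x_t^\top,u_t^\top)^\top$. The controller may randomize, and each of its draws is independent of everything that precedes it. The noise model is that of \cite{cl}.

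\begin{assumption}\label{as:noise}
There is a filtration $\F_t$, containing the states, inputs and random draws up to time $t$, such that $\E[\omega_{t+1}|\F_t]=0$ and $\E[\omega_{t+1}\omega_{t+1}^\top|\F_t]=\sigma^2I$ with $\sigma>0$. Given $\F_t$, each coordinate of $\omega_{t+1}$ is $\bar\sigma$-sub-Gaussian.
\end{assumption}

The mode sequence $\mathcal I=(i_0,\dots,i_n)$ is arbitrary, but it is fixed in advance and does not react to the controller. Epoch $k$ consists of the times $T_k\le t<T_{k+1}$ and is spent in mode $i_k$, with $T_0=0$. The controller learns $i_{k+1}$ once epoch $k$ has begun, and chooses $T_{k+1}\ge T_k+1$ causally. It does not know $n$. Its cost is $\sum_{t<T_n}c_t$. We put $X_k=x_{T_k}$ and $\G_k=\F_{T_k}$, and let $n_i$ be the number of $k<n$ with $i_k=i$.

\begin{definition}\label{def:safe}
Let $\al\in(0,1)$ and $\bar\beta>0$. Epoch $k$ is $(\al,\bar\beta)$-safe if
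\begin{equation}\label{eq:safe}
\E\big[|X_{k+1}|^2\,\big|\,\G_k\big]\le\al|X_k|^2+\bar\beta\sigma^2 .
\end{equation}
\end{definition}
The user chooses $\al$. In \cite{cel}, both sides of \eqref{eq:safe} are conditioned on $\F_{T_k-1}$. Our guarantee covers that form too.

\section{Solution for the $M\bar S$ Setup}\label{sec:known}
As in \cite{cl}, $M\bar S$ denotes known modes and an unknown sequence, and $\bar M\bar S$ denotes the case where both are unknown.

Fix a mode $i$ and a stabilizable $\Theta=(A\;\,B)$. Let $P$ be the stabilizing solution of the discrete algebraic Riccati equation (DARE) with costs $Q^i,R^i$, and let $K$ be the optimal gain. Define
\[
L=A+BK,\qquad H=Q^i+K^\top R^iK,\qquad \chi=\frac{\overline\lambda(P)}{\underline\lambda(P)},\qquad \eta=\frac{\underline\lambda(H)}{\overline\lambda(P)} .
\]
For $\Theta_*^i$ we denote these quantities by $P_*^i,K_*^i,L_*^i,\chi_*^i,\eta_*^i$. The benchmark of \cite{cl,cel} applies $K_*^i$ in mode $i$. When the next mode is $j$, it stays for
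\begin{equation}\label{eq:tau}
\tau_*^{ij}=\min\{\tau\in\{1,2,\dots\}:\phi^{ij}(\tau)\le\al\},\qquad \phi^{ij}(\tau)=\chi_*^i\chi_*^j(1-\eta_*^i)^\tau
\end{equation}
steps. This is the dwell time of those papers, rounded up because time is discrete. We define the \emph{margin} of the system as
\[
\Delta=\min\Big(\{1\}\cup\{\phi^{ij}(\tau_*^{ij}-1)-\al:\ \tau_*^{ij}\ge2\}\Big).
\]
By minimality in \eqref{eq:tau}, every system has $\Delta>0$. The learner does not know $\Delta$.

A table $\tau=(\tau^{ij})$ of dwell times is \emph{contracting} if $\|(L_*^i)^{\tau^{ij}}\|^2\le\al$ for all $i,j$. Let $\mathcal C_\tau(\mathcal I)$ be the expected cost of following $\mathcal I$ with the gains $K_*^i$ and the table $\tau$. Lemma~\ref{lem:dare} below shows that $\tau_*$ is contracting.

\section{Preliminaries for the $\bar M\bar S$ Setup}\label{sec:prelim}
\subsection{Side Information and Stability}
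\begin{assumption}\label{as:side}
There are known positive constants such that, for every $i$,
\[
\alpha_0I\preceq Q^i,R^i\preceq\alpha_1I,\qquad|\Theta_*^i|\le\vartheta,\qquad\sigma^2\tr P_*^i\le\nu .
\]
A gain $K_0^i$ is known with $\|K_0^i\|\le\kappa_0$ and $\|(A_*^i+B_*^iK_0^i)^t\|\le\kappa_0(1-\gamma_0)^t$ for all $t\ge0$.
\end{assumption}
The last condition holds for the strongly stabilizing initial gains assumed in \cite{cl,cel}. Throughout, $C$ and $c$ denote positive constants that depend only on the known data $d,d_u,\sigma,\bar\sigma,\alpha_0,\alpha_1,\vartheta,\nu,\kappa_0,\gamma_0,\al,|x_0|$. They never depend on $m$, $n$, $\Delta$ or the confidence level $\delta$. Put
\[
\kappa^2=\frac{2\nu}{\alpha_0\sigma^2},\qquad\rho=\frac{1+\sqrt{\al}}2,\qquad C_0=1+\frac{\kappa_0^2(d\sigma^2+\vartheta^2)}{\gamma_0},
\]
and let $\bar\tau$ be the least positive integer with
\begin{equation}\label{eq:taubar}
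(1-\kappa^{-2})^{\bar\tau}\le\min\{\al\kappa^{-4},\ \sigma^2/(4C_0)\}.
\end{equation}
Call $\Theta$ \emph{admissible} for mode $i$ if it is stabilizable, $|\Theta|\le\vartheta$ and $\sigma^2\tr P\le2\nu$.

\begin{lemma}\label{lem:dare}
(a) Every admissible $\Theta$ satisfies $|K|\le\kappa$, $\chi\le\kappa^2$, $\eta\ge\kappa^{-2}$ and $\|L^t\|^2\le\chi(1-\eta)^t$. Moreover, $\sum_{t\ge0}|(L_*^i)^t|^2\le\kappa^2/2$.

(b) The matrix $\Theta=0$ is admissible, and so is every $\Theta$ with $|\Theta|\le\vartheta$ and $|\Theta-\Theta_*^i|\le c$. For admissible $\Theta$, each of $P,K,L,\chi,\eta$ is within $C|\Theta-\Theta_*^i|$ of its value at $\Theta_*^i$.
\end{lemma}
In particular, $\tau_*^{ij}\le\bar\tau$.

\subsection{Cost of a Sequence of Epochs}
For a mode $i$, a closed-loop matrix $L$, a gain $K$ and a duration $\tau$, let $H=Q^i+K^\top R^iK$ and $W^{(s)}=\sigma^2\sum_{t<s}L^t(L^t)^\top$. Define $\ba^i(L,K,\tau)=(F,W,G,g)$ by
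\[
F=L^\tau,\qquad W=W^{(\tau)},\qquad G=\sum_{s<\tau}(L^s)^\top HL^s,\qquad g=\sum_{s<\tau}H\bullet W^{(s)} .
\]
If $L=A_*^i+B_*^iK$, then such an epoch started at $x$ has expected cost $x^\top Gx+g$, and its final state has second moment $Fxx^\top F^\top+W$. For a sequence $\ba=(\ba_0,\dots,\ba_{n-1})$ of such quadruples, set
\[
\Sigma_0=0,\quad\Sigma_{k+1}=F_k\Sigma_kF_k^\top+W_k,\qquad S_n=0,\quad S_k=G_k+F_k^\top S_{k+1}F_k,
\]
\begin{equation}\label{eq:J}
J(\ba)=\sum_{k<n}(G_k\bullet\Sigma_k+g_k)=\sum_{k<n}(S_{k+1}\bullet W_k+g_k).
\end{equation}
The two sums agree because their difference is the telescoping sum of $S_k\bullet\Sigma_k-S_{k+1}\bullet\Sigma_{k+1}$.

\subsection{Regret Definition}
The expected regret of an algorithm is
\begin{equation}
R(\mathcal I)=\E\sum_{t<T_n}c_t-\mathcal C_{\tau_*}(\mathcal I).
\end{equation}
No failure event is excluded from this expectation. In \cite{cl}, the cost of the benchmark is instead written as $\sum_k\tau_*^{i_ki_{k+1}}\sigma^2\tr P_*^{i_k}$. This expression omits the transient after each switch, and the omission matters.

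\begin{proposition}\label{prop:steady}
There are a scalar two-mode system and a mode sequence, satisfying Assumptions~\ref{as:noise} and~\ref{as:side}, such that for every even $n$, every strategy pays almost surely at least
\[
\sum_{k<n}\tau_*^{i_ki_{k+1}}\sigma^2\tr P_*^{i_k}+\frac{\al n}{12}.
\]
This holds even if the strategy knows the system. The dwell times in this example equal one before rounding.
\end{proposition}

\section{Problem Solution for the $\bar M\bar S$ Setup}\label{sec:alg}
\subsection{Overview}\label{sec:overview}
A mode visited $N$ times can be probed for about $\sqrt N$ steps, which leaves a model error $e\approx N^{-1/4}$. We can afford to lose $e^2$ per visit. There are three obstacles.

First, $K_*^i$ is not optimal for the switched system, so a gain error $e$ can cost order $e$ per visit, or $N^{3/4}$ in total. We therefore add to the estimated gain an offset that is optimized online. This removes the first-order loss without locating $K_*^i$ more precisely.

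Second, padding the dwell time for safety can cost a constant per switch. We do not pad it, and allow the contraction factor to exceed $\al$ slightly. For moderate states, the term $\bar\beta\sigma^2$ in \eqref{eq:safe} absorbs the excess. Large states are rare and trigger a longer epoch.

Third, $\tau_*$ is discontinuous in the parameters, so the data may not determine it, and an error in either direction can be costly. We compete with all candidate tables at once. This requires simulating their costs with error $e^2$, which we achieve by a second regression. Only $\exp(\mathcal O(m\ln m))$ tables can arise from \eqref{eq:tau}.

\subsection{Main Steps of Algorithm~\ref{alg}}
Fix $\delta\in(0,1)$ and two sufficiently large constants $C_\ell$ and $\lambda$, which depend only on the known data. For $r\ge0$ let
\[
\ell_r=\big\lceil C_\ell\sqrt{\ln(2m/\delta)}\big\rceil+r,\qquad N_r=\ell_r^{12}+2^r,\qquad\varepsilon_r=\ell_r^3N_r^{-1/2}\le\ell_r^{-3}.
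\]
\emph{Phase} $(i,r)$ consists of visits number $4^r,\dots,4^{r+1}-1$ to mode $i$. Its first epoch is a \emph{calibration epoch}.

\subsubsection{Calibration}
The calibration epoch $k$ of phase $(i,r)$ has three stages.
\begin{itemize}
\item \emph{Reset.} Apply $K_0^i$ for $\lceil\gamma_0^{-1}\ln(2+\kappa_0|X_k|)\rceil$ steps.
\item \emph{Probe.} For $N_r$ steps apply $u_t=K_0^ix_t+\xi_t$, with $\xi_t$ uniform on $\{\pm1\}^{d_u}$. Minimize $\sum_t|x_{t+1}-\Theta z_t|^2$ over $|\Theta|\le\vartheta$, using only these steps. Let $\hat\Theta=(\hat A\;\,\hat B)$ be a minimizer, replaced by $0$ if it is not admissible. Let $\hat K,\hat L,\hat\chi,\hat\eta$ be its Riccati quantities.
\item \emph{Flush.} Apply $\hat K$ for $\bar\tau$ steps, then switch.
\end{itemize}
We also compute a correction $\hat E$ to the closed loop. It is $0$ for $r=0$, and otherwise
\begin{equation}\label{eq:E}
\hat E\in\operatorname*{argmin}_{|E|\le\varepsilon_r}\sum_{l\in\text{phase }(i,r-1)}\big|x_{T_l+1}-\hat\Theta z_{T_l}-EX_l\big|^2 .
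\end{equation}
These estimates stay fixed for the rest of the phase.

\subsubsection{Dwell Times}
An \emph{advisor} proposes a dwell time in $\{1,\dots,\bar\tau\}$ as a function of the modes revealed and the estimates computed so far. The algorithm takes a finite set $\Pi$ of advisors as input. In a non-calibration epoch $k$ of phase $(i,r)$, the proposal $\tau$ of advisor $\pi$ is kept if
\begin{equation}\label{eq:test}
\|\hat L^\tau\|\le\sqrt{\al}+\varepsilon_r .
\end{equation}
Otherwise it is replaced by $\bar\tau$, which satisfies \eqref{eq:test} by Lemma~\ref{lem:dare}. Call the result $\tau_k^\pi$. We use two sets of advisors.
\begin{itemize}
\item $\Pi_1$ has a single advisor. If the next mode $j$ has never been visited, it proposes $\bar\tau$. Otherwise let $(j,r')$ be the latest phase of $j$, and compute $\hat\phi^{ij}$ from the latest estimates. The advisor proposes the least $\tau\ge1$ with $\hat\phi^{ij}(\tau)\le\al+\varepsilon_r+\varepsilon_{r'}$.
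\item $\Pi_2$ consists of all tables $\tau\in\{1,\dots,\bar\tau\}^{\mathcal M\times\mathcal M}$ for which some ordering of $\mathcal M$ makes every row $j\mapsto\tau^{ij}$ nondecreasing.
\end{itemize}

\subsubsection{Gains}
For an offset $Y$ with $|Y|\le\varepsilon_r$, the simulated epoch $k$ of advisor $\pi$ is
\[
\ba_k^\pi(Y)=\ba^i(\hat L+\hat E+\hat BY,\ \hat K+Y,\ \tau_k^\pi).
\]
In calibration epochs we set $\ba_k^\pi\equiv0$ and take all offsets to be zero. Let $J_k^\pi(Y_0,\dots,Y_{k-1})$ be the value \eqref{eq:J} of $(\ba_l^\pi(Y_l))_{l<k}$, and let $\partial_l$ denote the gradient in $Y_l$. If $k$ is the $s$-th non-calibration epoch of its phase, the offset of $\pi$ is
\begin{equation}\label{eq:offset}
Y_k^\pi=\proj_{\varepsilon_r}\Big(-\frac1{2\lambda s}\sum_{l<k,\ l\in\text{phase }(i,r)}\partial_lJ_k^\pi(0)\Big).
\end{equation}

\subsubsection{Choice of Advisor}
Let $G_k^\pi,g_k^\pi,\Sigma_k^\pi$ belong to the sequence $(\ba_k^\pi(Y_k^\pi))_k$. The loss of $\pi$ in epoch $k$ is
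\[
\Lambda_k(\pi)=G_k^\pi\bullet\Sigma_k^\pi+g_k^\pi+\tfrac\lambda2|Y_k^\pi|^2 .
\]
For $2^b\le k<2^{b+1}$, put $\mu_b=\sqrt{2^{-b}\ln|\Pi|}$ and $p_k(\pi)\propto\exp\big(-\mu_b\sum_{2^b\le l<k}\Lambda_l(\pi)\big)$. If $k=2^b$, or if epoch $k-1$ was a calibration epoch, draw $\pi_k$ from $p_k$. Otherwise keep $\pi_k=\pi_{k-1}$ with probability $\exp(-\mu_b\Lambda_{k-1}(\pi_{k-1}))$, and draw $\pi_k$ from $p_k$ with the remaining probability.

\begin{algorithm}
\caption{Safe Switching with Online Gain Correction}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Inputs:} $\al$, $\delta$, the known data, a set $\Pi$ of advisors
\FOR{$k=0,1,\dots$}
\STATE Receive $i_{k+1}$, and let $(i,r)$ be the phase of epoch $k$
\IF{$k$ is the first epoch of its phase}
\STATE Reset, probe and flush, and compute $\hat E$ \hfill(\emph{calibration epoch})
\ELSE
\STATE Compute $\tau_k^\pi$ and $Y_k^\pi$ for all $\pi\in\Pi$, choose $\pi_k$, and set $Y_k=Y_k^{\pi_k}$
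\IF{$|X_k|\le\ell_r$}
\STATE Apply $\hat K+Y_k$ for $\tau_k^{\pi_k}$ steps, then switch \hfill(\emph{regular epoch})
\ELSE
\STATE Reset and flush \hfill(\emph{recovery epoch})
\ENDIF
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Each phase requires two convex least-squares problems and one DARE. Epoch $k$ requires $\mathcal O(k)$ matrix operations per advisor. Thus the algorithm runs in polynomial time with $\Pi_1$.

\section{Analysis and Guarantees}\label{sec:results}
Assumptions~\ref{as:noise} and~\ref{as:side} are in force throughout this section.

\subsection{Stability Analysis}
\begin{theorem}[Safety]\label{thm:safe}
For any $\Pi$, with probability at least $1-\delta$, every epoch of Algorithm~\ref{alg} is $(\al,\kappa^2)$-safe. The same is true with both sides of \eqref{eq:safe} conditioned on $\F_{T_k-1}$, $k\ge1$. In addition, $\E|X_{k+1}|^2\le\al\,\E|X_k|^2+\kappa^2\sigma^2$ for every $k$.
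\end{theorem}
The value $\bar\beta=\kappa^2$ is no larger than the one used in \cite{cl}.

For an advisor $\pi$ and a table $\tau$, let $\mathcal D(\pi,\tau)$ be the expected number of non-calibration epochs $k<n$ in which $\pi$ does not propose $\tau^{i_ki_{k+1}}$.

\begin{theorem}[Dwell-Time Estimation Error]\label{thm:dwell}
The advisor $\pi\in\Pi_1$ satisfies $\mathcal D(\pi,\tau_*)\le Cm\Delta^{-4}\ln^{12}\frac{2m}{\delta\Delta}$ for every $n$.
\end{theorem}

\subsection{Regret Bound Analysis}
\begin{proposition}\label{prop:master}
For every $\pi\in\Pi$ and every contracting table $\tau$ with entries at most $\bar\tau$, Algorithm~\ref{alg} satisfies
\[
\E\sum_{t<T_n}c_t-\mathcal C_\tau(\mathcal I)\le C\Big(\sum_{i\in\mathcal M}\sqrt{n_i}+\sqrt{n\ln|\Pi|}+m\ln^7\frac{2m}\delta+\mathcal D(\pi,\tau)\Big).
\]
\end{proposition}

\begin{theorem}[Main Result]\label{thm:main}
For every $n$ and every sequence $\mathcal I$, Algorithm~\ref{alg} satisfies
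\begin{align}
R(\mathcal I)&\le C\sqrt{mn}+Cm\Delta^{-4}\ln^{12}\frac{2m}{\delta\Delta}&&\text{with }\Pi=\Pi_1,\label{eq:main1}\\
R(\mathcal I)&\le C\sqrt{nm\ln m}+Cm\ln^7\frac{2m}\delta&&\text{with }\Pi=\Pi_2.\label{eq:main2}
\end{align}
\end{theorem}
\begin{IEEEproof}
Apply Proposition~\ref{prop:master} with $\tau=\tau_*$, and note that $\sum_i\sqrt{n_i}\le\sqrt{mn}$. Theorem~\ref{thm:dwell} then gives \eqref{eq:main1}. For \eqref{eq:main2}, order the modes by $\chi_*^j$. This makes every row of $\tau_*$ nondecreasing, so $\tau_*\in\Pi_2$ and we may take $\mathcal D=0$. Given an ordering, a nondecreasing row is determined by the number of times each value occurs. Hence $|\Pi_2|\le m!\,(m+1)^{m\bar\tau}$ and $\ln|\Pi_2|\le Cm\ln m$.
\end{IEEEproof}

\begin{theorem}[Lower Bounds]\label{thm:lower}
For every $\al\in(0,1)$ there are values of the known data and constants $c,C>0$, depending only on $\al$, such that the following hold for every algorithm, whether safe or not.

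(a) If $n\ge Cm$, there are a scalar system with i.i.d.\ Gaussian noise and $\Delta=1$, and a sequence $\mathcal I$, with $R(\mathcal I)\ge c\sqrt{mn}$.

(b) If $m\ge8$ and $n\ge m\log_2m$, there are a system with $d=2$ and bounded noise, and a sequence $\mathcal I$, with $R(\mathcal I)\ge c\sqrt{nm\ln m}$.
\end{theorem}
Thus neither leading term in Theorem~\ref{thm:main} can be improved. For the data in (b), the minimax regret is $\Theta(\sqrt{nm\ln m})$ as soon as $m\ge8$ and $n\ge m\ln^{14}(2m/\delta)$.

\section{Conclusion}
Safe switching among unknown LQR modes has regret of order $\sqrt{mn}$ when the margin is bounded below, and of order $\sqrt{nm\ln m}$ in the worst case. No term linear in the number of malignant switches is needed. Several questions remain. We do not know whether \eqref{eq:main2} can be attained in polynomial time. The proof of Theorem~\ref{thm:lower}(b) uses state-dependent martingale noise, so the factor $\sqrt{\ln m}$ may be avoidable for Gaussian noise. We have not optimized the dependence on the dimensions, and we have not treated sequences that react to the state.

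\appendices
\section{Further Analysis}
In the proofs of the upper bounds, the constants $C,c$ depend neither on $\lambda$ nor on $C_\ell$, provided $C_\ell$ exceeds a fixed constant. We fix $C_\ell$ in the proof of Theorem~\ref{thm:safe}, and $\lambda$ at the end of the proof of Proposition~\ref{prop:master}. Only the final bounds absorb these two choices.

\subsection{Proof of Lemma~\ref{lem:dare}}
(a) The DARE reads $P=H+L^\top PL$, where $H\succeq\alpha_0(I+K^\top K)$. Admissibility gives $\tr P\le\alpha_0\kappa^2$. The bounds on $K$, $\chi$ and $\eta$ follow. Since $H\succeq\eta P$, we have $L^\top PL\preceq(1-\eta)P$, which gives the bound on $\|L^t\|$. Finally, $P=\sum_t(L^t)^\top HL^t$ yields $\sum_t|L^t|^2\le\tr P/\alpha_0$, and this is at most $\kappa^2/2$ at $\Theta_*^i$.

(b) At $\Theta=0$ we have $P=Q^i\preceq P_*^i$. Next, consider all tuples $(\Theta,Q,R,P)$ that satisfy the displayed bounds of Assumption~\ref{as:side} and in which $P\succeq0$ solves the DARE. They form a compact set, and $L$ is stable on it by the argument in (a). The derivative of the DARE residual with respect to $P$ is $Z\mapsto Z-L^\top ZL$, which is therefore invertible. The implicit function theorem and compactness give a uniform radius within which a positive definite, hence stabilizing, solution exists and is uniformly Lipschitz in $\Theta$. (See \cite{mania} for explicit constants.) After shrinking the radius, $\sigma^2\tr P\le2\nu$ there. For admissible $\Theta$ outside this radius, the bound on $|P-P_*^i|$ follows from boundedness. The quantities $K,L,\chi,\eta$ are Lipschitz in $(\Theta,P)$ on bounded sets with $P\succeq\alpha_0I$. \hfill$\blacksquare$

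\subsection{System Identification}
For a phase $(i,r)$, define
\[
e=|\hat\Theta-\Theta_*^i|,\qquad E_*=(A_*^i-\hat A)+(B_*^i-\hat B)K_*^i .
\]
Inside a sum over epochs $k$, the symbols $i,r,e,\hat K,\hat E,E_*$ refer to the phase of $k$. For any gain $K$, the simulated and the true closed loop differ by
\begin{equation}\label{eq:ident}
(\hat A+\hat BK+\hat E)-(A_*^i+B_*^iK)=\hat E-E_*-(B_*^i-\hat B)(K-K_*^i).
\end{equation}
Call the phase \emph{good} if $C_1e\le\varepsilon_r$, and \emph{bad} otherwise. By Lemma~\ref{lem:dare}, we can choose the constant $C_1\ge1$ so that, for all $\tau\le\bar\tau$ and all good phases $(i,r)$ and $(j,r')$,
\begin{equation}\label{eq:good}
|\hat K-K_*^i|,\ |E_*|,\ \|\hat L^\tau-(L_*^i)^\tau\|\le\varepsilon_r,\qquad|\hat\phi^{ij}(\tau)-\phi^{ij}(\tau)|\le\varepsilon_r+\varepsilon_{r'} .
\end{equation}
Suppose that $\tau$ satisfies \eqref{eq:test} and $|Y|\le\varepsilon_r$. For $C_\ell$ large,
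\begin{equation}\label{eq:contract}
\|L^\tau\|\le\sqrt{\al}+C\varepsilon_r\le\rho
\end{equation}
holds for $L=\hat L+\hat E+\hat BY$ in every phase, and for $L=A_*^i+B_*^i(\hat K+Y)$ in good phases. In both cases the reason is that $|L-\hat L|\le C\varepsilon_r$. Note also that the length of epoch $k$ is always $\G_k$-measurable.

\begin{lemma}\label{lem:ls}
Let $\mathsf z_s,\mathsf w_s$, $1\le s\le N$, be random vectors with $\|\mathsf z_s\|_q,\|\mathsf w_s\|_q\le C\sqrt q$ for all $q\ge2$. Suppose that $\mathsf w_s\mathsf z_s^\top$ is a martingale difference sequence. Suppose also that $\mathsf z_s$ is adapted to a filtration $\mathcal H_s$ with $\sum_s\E[\mathsf z_s\mathsf z_s^\top|\mathcal H_{s-1}]\succeq cNI$. Then there is a random variable $\zeta$ with $\|\zeta\|_q\le Cq^{3/2}N^{-1/2}$ for which the following holds pathwise. If $y_s=D_*\mathsf z_s+b_s+\mathsf w_s$, if $|\hat D|,|D_*|\le C$, and if $\sum_s|y_s-\hat D\mathsf z_s|^2\le\sum_s|y_s-D_*\mathsf z_s|^2$, then
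\[
|\hat D-D_*|\le\zeta+\frac CN\sum_s|b_s||\mathsf z_s| .
\]
\end{lemma}
\begin{IEEEproof}
Put $D=\hat D-D_*$, $Z_1=\sum_s(\mathsf z_s\mathsf z_s^\top-\E[\mathsf z_s\mathsf z_s^\top|\mathcal H_{s-1}])$ and $Z_2=\sum_s\mathsf w_s\mathsf z_s^\top$. The hypothesis gives $\sum_s|D\mathsf z_s|^2\le2\sum_s(b_s+\mathsf w_s)^\top D\mathsf z_s$. Hence
\[
cN|D|^2\le|Z_1||D|^2+2|D|\Big(|Z_2|+\sum_s|b_s||\mathsf z_s|\Big).
\]
Since $|D|\le C$, the claim holds with $\zeta=C(|Z_1|+|Z_2|)/N$. Real martingale differences $d_s$ satisfy $\|\sum_sd_s\|_q^2\le(q-1)\sum_s\|d_s\|_q^2$ for $q\ge2$ \cite[Thm.~2.1]{rio}. We apply this to each entry of $Z_1$ and $Z_2$, for which $\|d_s\|_q\le Cq$.
\end{IEEEproof}

\begin{lemma}\label{lem:mom}
Let $q\ge2$.

(a) Conditionally on $\G_k$, where $k$ is the calibration epoch of phase $(i,r)$, we have $\|e\|_q\le Cq^{3/2}N_r^{-1/2}$, and the phase is bad with probability at most $C\exp(-c\ell_r^2)$.

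(b) For every $k$, $\|X_k\|_q\le C\sqrt q$. Consequently, $\Pp(|X_k|>\ell_r)\le C\exp(-c\ell_r^2)$.
\end{lemma}
\begin{IEEEproof}
(a) Condition on $\G_k$. After the reset, the contribution of $X_k$ to the state under $K_0^i$ has norm at most one. By Assumption~\ref{as:side} and Minkowski's inequality, $\|x_t\|_q\le C\sqrt q$ from the end of the reset to the end of the probe. During the probe,
\[
z_t-\E[z_t|\F_{t-1}]=\begin{pmatrix}I&0\\K_0^i&I\end{pmatrix}\begin{pmatrix}\omega_t\\\xi_t\end{pmatrix},
\]
so $\E[z_tz_t^\top|\F_{t-1}]\succeq cI$. Lemma~\ref{lem:ls} with $b_s=0$ gives the moment bound for the least-squares minimizer. By Lemma~\ref{lem:dare}(b), the minimizer is replaced by $0$ only if its error exceeds $c$. The replacement therefore increases the error by at most a constant factor. Markov's inequality, with $q$ a small multiple of $\ell_r^2$, gives the probability bound.

(b) The flush has bounded gain and bounded length. So in a calibration or recovery epoch, the conditional $L^q$ norm of $X_{k+1}$ is at most $C\sqrt q$. In a regular epoch of length $\tau$, \eqref{eq:contract} and $|X_k|\le\ell_r$ give
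\[
|X_{k+1}|\le\rho|X_k|+C\ell_r\one\{\text{bad}\}+C\sum_{s=1}^{\tau}|\omega_{T_k+s}| .
\]
By (a), $\|\ell_r\one\{\text{bad}\}\|_q\le C\ell_r\exp(-c\ell_r^2/q)\le C\sqrt q$. Thus $\|X_{k+1}\|_q\le\rho\|X_k\|_q+C\sqrt q$, and the moment bound follows by induction. Markov's inequality gives the tail bound.
\end{IEEEproof}

Define
\[
\B=\sum_i\sqrt{n_i}+m\ell_0^{13},\qquad\Y=\E\sum_{k<n}|Y_k|^2 .
\]
Phase $(i,r)$ occurs only if $4^r\le n_i$, and it has at most $3\cdot4^r$ epochs. Also $\sum_{r'\le r}\ell_{r'}^{12}\le C(\ell_0^{13}+2^r)$. Therefore
\begin{equation}\label{eq:sums}
\sum_{\text{phases}}N_r\le C\B,\qquad\sum_{k<n}2^{-r}\le C\B .
\end{equation}
By Lemma~\ref{lem:mom} and H\"older's inequality, any epoch $k$ of phase $(i,r)$ and any epoch $l$ satisfy
\begin{equation}\label{eq:small}
\E\big[e^2(1+|X_k|^2)^2(1+|X_l|^4)\big]+\E\big[(1+|X_k|^2)\one\{\text{bad, or }|X_k|>\ell_r\}\big]\le C2^{-r}.
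\end{equation}

\begin{lemma}\label{lem:model}
We have
\[
\E\sum_{k<n}(1+|X_k|^2)\big(|\hat E-E_*|+e\,|\hat K+Y_k-K_*^i|\big)\le C(\B+\Y).
\]
\end{lemma}
\begin{IEEEproof}
We have $|\hat K+Y_k-K_*^i|\le Ce+|Y_k|$. The second term is therefore handled by $2ab\le a^2+b^2$, \eqref{eq:small} and \eqref{eq:sums}.

For the first term, let $K^{(l)}$ be the gain applied at time $T_l$. It is $\hat K+Y_l$ in regular epochs and $K_0^{i_l}$ in the others. By \eqref{eq:sums} and \eqref{eq:small},
\begin{equation}\label{eq:Ksum}
\E\sum_{l<n}|K^{(l)}-K_*^{i_l}|^2\le C(\B+\Y).
\end{equation}
Phases with $r=0$ contribute at most $Cm$. Fix a phase $(i,r)$ with $r\ge1$, and let $l$ range over the $N=3\cdot4^{r-1}$ epochs of phase $(i,r-1)$. The responses in \eqref{eq:E} are
\[
x_{T_l+1}-\hat\Theta z_{T_l}=E_*X_l+(B_*^i-\hat B)(K^{(l)}-K_*^i)X_l+\omega_{T_l+1}.
\]
The products $\omega_{T_l+1}X_l^\top$ are martingale differences. For $l\ge1$ the time $T_l$ is $\G_{l-1}$-measurable, so $\E[X_lX_l^\top|\G_{l-1}]\succeq\sigma^2I$. If the phase is good, then $E_*$ is feasible in \eqref{eq:E}. If it is bad, then $|\hat E-E_*|\le C$. Lemma~\ref{lem:ls} thus gives
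\[
|\hat E-E_*|\le\zeta+C\one\{\text{bad}\}+\frac CN\sum_le\,|K^{(l)}-K_*^i||X_l|^2,\qquad\|\zeta\|_2\le C2^{-r}.
\]
Multiply by $1+|X_k|^2$, apply $2ab\le a^2+b^2$ with $a=|K^{(l)}-K_*^i|$, and use \eqref{eq:small}. This yields
\[
\E\big[(1+|X_k|^2)|\hat E-E_*|\big]\le C2^{-r}+\frac CN\sum_l\E|K^{(l)}-K_*^i|^2 .
\]
Phase $(i,r)$ has at most $4N$ epochs. Summing over them and over all phases, and using \eqref{eq:sums} and \eqref{eq:Ksum}, completes the proof.
\end{IEEEproof}

\subsection{Stability Analysis (Proof of Theorem~\ref{thm:safe})}
In a good phase, the true closed loop $L$ of a regular epoch or of a flush is within $C\varepsilon_r$ of $L_*^i$. By Lemma~\ref{lem:dare}(a), for $\tau\le\bar\tau$,
\[
\sigma^2\sum_{s<\tau}|L^s|^2\le\tfrac12\kappa^2\sigma^2+C\varepsilon_r .
\]
In a regular epoch, $\varepsilon_r|X_k|^2\le1/\ell_r$. If the phase is good, \eqref{eq:contract} gives
\[
\E[|X_{k+1}|^2|\G_k]\le(\al+C\varepsilon_r)|X_k|^2+\tfrac12\kappa^2\sigma^2+C\varepsilon_r\le\al|X_k|^2+\tfrac12\kappa^2\sigma^2+C/\ell_0 .
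\]
In the other epochs, let $y$ be the state at the start of the flush. The contribution of $X_k$ to $y$ has norm at most one, and the noise and probing terms are orthogonal. Hence $\E[|y|^2|\G_k]\le C_0$. The estimate $\hat\Theta$ is already fixed when the flush starts. Lemma~\ref{lem:dare}(a) and \eqref{eq:taubar} therefore give
\[
\E[|X_{k+1}|^2\one\{\text{good}\}|\G_k]\le\big(\|(L_*^i)^{\bar\tau}\|^2+C\varepsilon_r\big)C_0+\tfrac12\kappa^2\sigma^2+C\varepsilon_r\le\tfrac34\kappa^2\sigma^2+C/\ell_0 .
\]
In a calibration epoch, the bad event adds at most $C\,\Pp(\text{bad}|\G_k)^{1/2}\le C/\ell_0$, by Cauchy--Schwarz and Lemma~\ref{lem:mom}(a).

For large $C_\ell$, it follows that \eqref{eq:safe} holds with $\bar\beta=\kappa^2$ in every calibration epoch, and in every other epoch whose phase is good. In the latter case the good event is $\F_{T_k-1}$-measurable, so the inequality can also be conditioned on $\F_{T_k-1}$. The probability that some phase is bad is at most $Cm\sum_r\exp(-c\ell_r^2)\le Cm\exp(-c\ell_0^2)$, which is at most $\delta$ for large $C_\ell$.

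Finally, a non-calibration epoch of a bad phase has $\E[|X_{k+1}|^2|\G_k]\le C\ell_r^2$. It adds at most $C\ell_r^2\exp(-c\ell_r^2)\le C/\ell_0$ to $\E|X_{k+1}|^2$. This proves the unconditional inequality for large $C_\ell$, which we now fix. \hfill$\blacksquare$

\subsection{Dwell-Time Estimation Error (Proof of Theorem~\ref{thm:dwell})}
Suppose that both phases consulted by the advisor are good and that $\varepsilon_r,\varepsilon_{r'}<\Delta/4$. By \eqref{eq:good}, $\hat\phi^{ij}(\tau_*^{ij})\le\al+\varepsilon_r+\varepsilon_{r'}$. For $1\le\tau<\tau_*^{ij}$,
\[
\hat\phi^{ij}(\tau)\ge\al+\Delta-\varepsilon_r-\varepsilon_{r'}>\al+\varepsilon_r+\varepsilon_{r'} .
\]
So the proposal is exactly $\tau_*^{ij}$.

It remains to count the other epochs. At most $m$ of them have an unvisited next mode. A phase $(i,r)$ is consulted at most $6\cdot4^r$ times, as current or as next mode. In expectation, bad phases thus account for at most $Cm\sum_r4^r\exp(-c\ell_r^2)\le Cm$ epochs. If $\varepsilon_r\ge\Delta/4$, then $2^r\le16\ell_r^6\Delta^{-2}$. Since $\ell_r^6\le C\ell_0^62^{r/2}$, this forces $r\le C\ln(2\ell_0/\Delta)$. Then $\ell_r\le C\ln\frac{2m}{\delta\Delta}$, and so $4^r\le C\Delta^{-4}\ln^{12}\frac{2m}{\delta\Delta}$. Summing $6\cdot4^r$ over these $r$ and over the modes proves the theorem. \hfill$\blacksquare$

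\subsection{Regret Bound Analysis (Proof of Proposition~\ref{prop:master})}
Call a sequence $\ba$ \emph{stable} if $|\ba_k|\le C$ and $\|F_k\|\le\rho$ for all $k$. Its matrices $\Sigma_k$ and $S_k$ are then bounded by a constant. By \eqref{eq:contract}, every simulated sequence with offsets $|Y_k|\le\varepsilon_r$ is stable, whether or not the phases are good.

\begin{lemma}\label{lem:calc}
(a) Stable sequences satisfy $|J(\ba')-J(\ba)|\le C\sum_k|\ba_k'-\ba_k|$.

(b) Fix $\pi$ and let $\nabla_l=\partial_lJ_n^\pi(0)$. Then $|\nabla_l|\le C$, and $|\partial_lJ_k^\pi(0)-\nabla_l|\le C\rho^{k-l}$ for $l<k\le n$. For all offsets with $|Y_k|\le\varepsilon_r$,
\begin{equation}\label{eq:taylor}
\Big|J_n^\pi(Y)-J_n^\pi(0)-\sum_k\nabla_k\bullet Y_k\Big|\le C_2\sum_k|Y_k|^2 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
For a quadruple $\mathbf b=(F,W,G,g)$, let $\Psi(\mathbf b,\Sigma,S)=G\bullet\Sigma+g+S\bullet(F\Sigma F^\top+W)$. Then
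\begin{align*}
\Psi(\ba_k',\Sigma_k',S_{k+1})&=G_k'\bullet\Sigma_k'+g_k'+S_{k+1}\bullet\Sigma_{k+1}',\\
\Psi(\ba_k,\Sigma_k',S_{k+1})&=S_{k+1}\bullet W_k+g_k+S_k\bullet\Sigma_k' .
\end{align*}
Subtracting, summing and using \eqref{eq:J}, we obtain
\begin{equation}\label{eq:pd}
J(\ba')-J(\ba)=\sum_k\big[\Psi(\ba_k',\Sigma_k',S_{k+1})-\Psi(\ba_k,\Sigma_k',S_{k+1})\big],
\end{equation}
which proves (a).

For (b), take $\ba_k=\ba_k^\pi(0)$ and $\ba_k'=\ba_k^\pi(Y_k)$. The map $\ba_k^\pi(\cdot)$ is a polynomial with bounded degree and coefficients. The recursion for $\Sigma$ gives $|\Sigma_k'-\Sigma_k|\le C\sum_{l<k}\rho^{k-l}|Y_l|$. As $\Psi$ is affine in $\Sigma$, replacing $\Sigma_k'$ by $\Sigma_k$ changes the right side of \eqref{eq:pd} by at most
\[
C\sum_k|Y_k|\sum_{l<k}\rho^{k-l}|Y_l|\le C\sum_k|Y_k|^2 .
\]
A Taylor expansion of each summand now gives \eqref{eq:taylor}. It also identifies $\nabla_l$ as the gradient of $Y\mapsto\Psi(\ba_l^\pi(Y),\Sigma_l,S_{l+1})$ at $0$, which is bounded. The same formula gives $\partial_lJ_k^\pi(0)$ if the recursion for $S$ is started at $k$ instead of $n$. This changes $S_{l+1}$ by at most $C\rho^{2(k-l-1)}\le C\rho^{k-l}$.
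\end{IEEEproof}

Let $\ba$ be the sequence followed by the algorithm in simulation: $\ba_k=\ba_k^{\pi_k}(Y_k)$, and $\ba_k=0$ in calibration epochs. A \emph{run} is a maximal interval of non-calibration epochs. The runs are determined by $\mathcal I$, and no estimate changes during a run. Fix $\pi$ and $\tau$ as in the proposition, and let $\lambda\ge\max\{1,2C_2\}$.

\textbf{Step 1: True cost and simulated cost.} Let $\mathsf c_k$ be the true cost of epoch $k$. Epoch $0$ is a calibration epoch, so $S_0=S_n=0$. By \eqref{eq:J},
\[
\sum_k\mathsf c_k-J(\ba)=\sum_k\Big[\mathsf c_k+X_{k+1}^\top S_{k+1}X_{k+1}-X_k^\top S_kX_k-S_{k+1}\bullet W_k-g_k\Big].
\]
In a calibration or recovery epoch, the summand is at most $\mathsf c_k+C|X_{k+1}|^2$. Its conditional expectation is at most $C(1+|X_k|^2)$, plus $CN_r$ for a calibration. By \eqref{eq:sums} and \eqref{eq:small}, these epochs contribute at most $C\B$.

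In a regular epoch, the summand equals
\[
\big(\mathsf c_k-X_k^\top G_kX_k-g_k\big)+S_{k+1}\bullet\big(X_{k+1}X_{k+1}^\top-F_kX_kX_k^\top F_k^\top-W_k\big).
\]
The matrix $S$ vanishes at the first epoch after the run. So $S_{k+1}$ is a function of $\G_k$-measurable quantities and of the fresh random numbers used to choose advisors later in the run. Those numbers are independent of $(\G_k,X_{k+1})$. Integrating them out replaces $S_{k+1}$ by a bounded $\G_k$-measurable matrix and leaves the expectation unchanged.

Both parentheses would have conditional mean zero if $\ba_k$ were computed from the true closed loop. By \eqref{eq:ident}, their conditional means are therefore bounded in norm by
\[
C(1+|X_k|^2)\big(|\hat E-E_*|+e\,|\hat K+Y_k-K_*^i|\big).
\]
Lemma~\ref{lem:model} now gives
\begin{equation}\label{eq:s1}
\E\sum_{t<T_n}c_t\le\E J(\ba)+C_3(\B+\Y).
\end{equation}

\textbf{Step 2: Choice of advisor.} We claim that
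\begin{equation}\label{eq:s2}
\E J(\ba)+\tfrac\lambda2\Y\le\E\Big[J_n^\pi(Y^\pi)+\tfrac\lambda2\sum_k|Y_k^\pi|^2\Big]+C\lambda^2\sqrt{n\ln|\Pi|}.
\end{equation}
This is an identity if $|\Pi|=1$, so let $|\Pi|\ge2$. The losses lie in $[0,C\lambda]$. On any $N$ loss vectors with entries in $[0,D]$, exponential weights with rate $\mu$ has regret at most $\mu^{-1}\ln|\Pi|+\mu ND^2/8$ \cite[Thm.~2.2]{cbl}. Summing over the dyadic blocks gives, pathwise,
\[
\sum_{k\ge1}\sum_{\pi'}p_k(\pi')\Lambda_k(\pi')\le\sum_k\Lambda_k(\pi)+C\lambda^2\sqrt{n\ln|\Pi|}.
\]
The sum on the right is the bracket in \eqref{eq:s2}.

Condition on the history before the first draw of a run. This fixes all $\Lambda_k$ and $p_k$ in the run. As in \cite{geulen}, $\pi_k$ then has law $p_k$. Indeed, suppose that $\pi_{k-1}\sim p_{k-1}$ and that no redraw is forced at $k$. With $Z=\sum_{\pi'}p_{k-1}(\pi')\exp(-\mu_b\Lambda_{k-1}(\pi'))$, the law of $\pi_k$ is $Zp_k+(1-Z)p_k=p_k$. Hence $\E\Lambda_k(\pi_k)=\E\sum_{\pi'}p_k(\pi')\Lambda_k(\pi')$.

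Inside a run, the advisor changes with probability at most $C\lambda\mu_b$, except at powers of two. The expected number of changes is thus at most $C\lambda\sqrt{n\ln|\Pi|}$. At the start of a run, $\Sigma_k$ and all $\Sigma_k^{\pi'}$ vanish. Inside a run,
\[
|\Sigma_{k+1}-\Sigma_{k+1}^{\pi_{k+1}}|\le\rho^2|\Sigma_k-\Sigma_k^{\pi_k}|+C\one\{\pi_{k+1}\ne\pi_k\}.
\]
So $J(\ba)+\frac\lambda2\sum_k|Y_k|^2$ exceeds the sum of the losses $\Lambda_k(\pi_k)$ by at most $C$ times the number of changes. This proves \eqref{eq:s2}.

\textbf{Step 3: Gain correction.} For non-calibration epochs, let $f_k(Y)=\nabla_k\bullet Y+\lambda|Y|^2$ and $Y_k^*=\proj_{\varepsilon_r}(K_*^i-\hat K)$. The offset $Y_k^*$ is constant on each phase. Let $k_1<k_2<\cdots$ be the non-calibration epochs of one phase. The minimizer of $f_{k_1}+\dots+f_{k_s}$ on the ball of radius $\varepsilon_r$ is
\[
Y_s^+=\proj_{\varepsilon_r}\Big(-\frac1{2\lambda s}\sum_{s'\le s}\nabla_{k_{s'}}\Big).
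\]
Induction on the number of terms gives $\sum_sf_{k_s}(Y_s^+)\le\sum_sf_{k_s}(Y)$ for every $Y$ in the ball \cite[Lemma~3.1]{cbl}. By Lemma~\ref{lem:calc}(b), the sum in \eqref{eq:offset} differs from $\sum_{s'\le s}\nabla_{k_{s'}}$ by at most $C$. Hence $|Y_{k_s}^\pi-Y_s^+|\le C/(\lambda s)$. Each $f_k$ is $C\lambda$-Lipschitz on the ball, so using $Y_{k_s}^\pi$ instead of $Y_s^+$ costs at most $\sum_sC/s\le C(r+1)$ in this phase.

Summing over phases gives $\sum_kf_k(Y_k^\pi)\le\sum_kf_k(Y_k^*)+C\B$. We apply \eqref{eq:taylor} to both $Y^\pi$ and $Y^*$, and use $C_2\le\lambda/2$, to obtain
\begin{equation}\label{eq:s3}
J_n^\pi(Y^\pi)+\tfrac\lambda2\sum_k|Y_k^\pi|^2\le J_n^\pi(Y^*)+2\lambda\sum_k|Y_k^*|^2+C\B .
\end{equation}
Since $|Y_k^*|\le Ce$, we have $\E\sum_k|Y_k^*|^2\le C\B$.

\textbf{Step 4: The benchmark.} Let $\ba_k^*=\ba^{i_k}(L_*^{i_k},K_*^{i_k},\tau^{i_ki_{k+1}})$. This sequence is stable because $\tau$ is contracting. Moreover, $\mathcal C_\tau(\mathcal I)=J(\ba^*)+x_0^\top S_0^*x_0\ge J(\ba^*)$.

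Consider a non-calibration epoch of a good phase in which $\pi$ proposes $\tau^{i_ki_{k+1}}$. By \eqref{eq:good}, the proposal passes \eqref{eq:test} and $\hat K+Y_k^*=K_*^i$. Then \eqref{eq:ident} gives $|\ba_k^\pi(Y_k^*)-\ba_k^*|\le C|\hat E-E_*|$. In every other epoch this difference is at most $C$, and the expected number of such epochs is at most $C\B+\mathcal D(\pi,\tau)$. By Lemmas~\ref{lem:calc}(a) and~\ref{lem:model},
\begin{equation}\label{eq:s4}
\E J_n^\pi(Y^*)\le\mathcal C_\tau(\mathcal I)+C_4\big(\B+\Y+\mathcal D(\pi,\tau)\big).
\end{equation}

Combining \eqref{eq:s1}--\eqref{eq:s4} yields
\[
\E\sum_{t<T_n}c_t-\mathcal C_\tau(\mathcal I)\le\Big(C_3+C_4-\frac\lambda2\Big)\Y+C\lambda\B+C\lambda^2\sqrt{n\ln|\Pi|}+C_4\mathcal D(\pi,\tau).
\]
The constants $C_2,C_3,C_4$ were derived using only $|Y_k|\le\varepsilon_r$, so they do not depend on $\lambda$. With $\lambda=\max\{1,2C_2,2C_3+2C_4\}$, the first term is nonpositive. Since $\ell_0^{13}\le C\ln^7(2m/\delta)$, the proposition follows. \hfill$\blacksquare$

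\subsection{Lower Bounds (Proofs of Theorem~\ref{thm:lower} and Proposition~\ref{prop:steady})}
In all three constructions, $\sigma=1$, $d_u=1$, $R^i=1$ and $\|A_*^i\|\le1/2$. We can therefore take $K_0^i=0$, $\kappa_0=1$ and $\gamma_0=1/2$.

\textbf{Proof of Theorem~\ref{thm:lower}(a).} We first treat one system, following \cite{cck}. Let $N\ge2$, $A=\sqrt{\al}/2$, $Q=1$ and $B=\pm\epsilon$, where $\epsilon=N^{-1/4}/4$. The noise is standard Gaussian. Both signs have the same $P\in[1,4/3]$ and the same closed loop $L\in(0,A]$. The optimal gain is $K=\mp\bar k$, where $\bar k=A\epsilon P/(1+\epsilon^2P)\in[3A\epsilon/4,\epsilon]$.

Run any causal policy for $N$ steps from a state $x_0$. We may assume that its expected cost is finite. Let $V=\E\sum_{t<N}(u_t-Kx_t)^2$, written $V_\pm$ when the sign matters. Completing the square gives
\[
\E\sum_{t<N}c_t=NP+Px_0^2-P\,\E x_N^2+(1+\epsilon^2P)V .
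\]
We also have $\E x_{t+1}^2\le\frac12\E x_t^2+2\epsilon^2\E(u_t-Kx_t)^2+1$. It follows that
\[
\E x_N^2\le\tfrac12x_0^2+2+2\epsilon^2V,\qquad\sum_{t<N}\E x_t^2\le2x_0^2+2N+4\epsilon^2V,
\]
and hence
\begin{equation}\label{eq:excess}
\E\sum_{t<N}c_t\ge NP-3+\tfrac12(x_0^2+V).
\end{equation}
Suppose that $x_0^2+V_+\le\epsilon^2N$. Then $\sum_t\E_+x_t^2\le3N$ and $\sum_t\E_+u_t^2\le8\epsilon^2N$. The Kullback--Leibler divergence between the two trajectory laws is $2\epsilon^2\sum_t\E_+u_t^2\le1/16$. By Pinsker's inequality, their total variation distance is below $1/5$. For $t\ge1$, the Gaussian noise gives $\Pp_+(|x_t|\ge1/2)\ge3/5$, so this event has mass at least $2/5$ under $\min(\Pp_+,\Pp_-)$. Since $(u+\bar kx)^2+(u-\bar kx)^2\ge2\bar k^2x^2$, we get
\[
V_++V_-\ge\bar k^2(N-1)/5\ge c\sqrt N .
\]
If instead $x_0^2+V_+>\epsilon^2N$, this quantity already exceeds $\sqrt N/16$. In both cases, \eqref{eq:excess} shows that the cost averaged over the sign is at least $NP-3+c\sqrt N$.

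Now form $m'=\lfloor m/2\rfloor$ pairs of modes, and split the $n$ epochs into $m'$ stretches of lengths at least $\lfloor n/m'\rfloor$. Each stretch alternates between the two modes of its own pair. For a stretch of length $N$, both modes equal the system above, and the signs of different stretches are independent and uniform. The initial state is $0$. All modes have $\chi=1$ and $1-\eta=L^2\le\al$, so $\tau_*\equiv1$ and $\Delta=1$.

The benchmark keeps $\E x_t^2\le2$, and so it pays at most $NP+3$ in a stretch. The learner spends at least $N$ steps there, and its earlier history is independent of the sign. The bound above applies conditionally on that history. The average regret is therefore at least $m'(c\sqrt{\lfloor n/m'\rfloor}-6)$, which is at least $c\sqrt{mn}$ for $n\ge Cm$. Some choice of signs attains the average. \hfill$\blacksquare$

\textbf{Proof of Theorem~\ref{thm:lower}(b).} We build nearly identical systems whose benchmark tables encode order $m\ln m$ bits, and match these bits to a random sequence.

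\emph{Modes.} Let $s=\al/4$, $m'=\lfloor m/4\rfloor$ and $b=\lfloor\log_2(m/2)\rfloor$. Put $v_0=1+s$ and $v_{t+1}=1+sv_t/2$. Then $1\le v_t\le2$ and $v_t-v_{t+1}=(s/2)^t(v_0-v_1)>0$. Define
\[
q_1=(1+\al)(1-s/2)>1,\qquad q_0=\frac{(1+s)(v_1-v_2)}{q_1v_1+1}.
\]
Take thresholds $\theta_1,\dots,\theta_{m'}\in\{0,\dots,2^b-1\}$ and a small $\epsilon>0$. All modes have $B=0$, and the rest of their description is as follows.
\[
\begin{array}{l|l|l|l|l}
\text{mode}&A&Q&\chi&\eta\\\hline
\text{start}&\diag(\sqrt s,0)&I&(1-s)^{-1}&1-s\\
\text{decision }i\le m'&\diag(\sqrt{s/2},\epsilon\theta_i)&q_0\diag(q_1,1)&(1+\al)(1-\epsilon^2\theta_i^2)&(1+\al)^{-1}\\
\text{tag }1\le j<2^b&\diag(\sqrt s,\epsilon j)&\diag(1-s,1)&(1-\epsilon^2j^2)^{-1}&(1-s)(1-\epsilon^2j^2)\\
\text{outcome }o=\pm1&0&(2+o)I&1&1
\end{array}
\]
This uses at most $3m/4+2\le m$ modes. Any others are unvisited copies of the start mode. From decision $i$ to tag $j$,
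\[
\phi^{ij}(1)=\al\,\frac{1-\epsilon^2\theta_i^2}{1-\epsilon^2j^2},\qquad\phi^{ij}(2)\le\tfrac12\phi^{ij}(1).
\]
So for all small $\epsilon>0$, we have $\tau_*^{ij}=1$ if $j\le\theta_i$, and $\tau_*^{ij}=2$ otherwise. The table also shows that the benchmark dwell time is one from start to decision, from tag to outcome, and out of an outcome mode.

\emph{Noise.} Let $x_0=(1,1)^\top$ and $(y_1,y_2)^\top=Ax_t$. Given $\F_t$, the two coordinates of $x_{t+1}$ are independent. The first takes the values $\pm\sqrt{1+y_1^2}$, with the probabilities that make its mean $y_1$. The second takes the values $\pm2$ with probability $y_2^2/6$ each, and $\pm1$ with probabilities $(1-y_2^2/3\pm y_2)/2$. The resulting noise has conditional mean zero, conditional covariance $I$, and coordinates bounded by $3$. Both assumptions thus hold with constants depending only on $\al$. Nothing given to the learner in advance depends on $\epsilon$ or on the thresholds.

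\emph{Cost at $\epsilon=0$.} Here the second coordinate always has square one. The square $v$ of the first coordinate evolves deterministically, by $v\mapsto1+A_{11}^2v$. A \emph{block} consists of four epochs: start, decision, tag and outcome. Each block begins with $v=1$, and $v\le1/(1-s)$ throughout. Extra steps in a start or tag mode therefore add cost and do not decrease $v$. Extra steps in an outcome mode, and nonzero inputs, only add cost. A strategy that spends $\tau$ steps in the decision mode thus pays at least
\[
\Phi(\tau)+o\,(2+sv_\tau),\qquad\Phi(\tau)=7+q_0\sum_{t<\tau}(q_1v_t+1)+(1+s)v_\tau .
\]
Equality holds if it uses zero input and one step in each of the other three modes. We have
\[
\Phi(\tau+1)-\Phi(\tau)=q_0(q_1v_\tau+1)-(1+s)(v_\tau-v_{\tau+1}).
\]
This is zero for $\tau=1$, by the choice of $q_0$. For $\tau\ge2$ it is nonnegative, because $q_1v_\tau+1\ge(q_1v_1+1)/2$ and $v_\tau-v_{\tau+1}\le(v_1-v_2)/2$. Hence $\Phi(\tau)\ge\Phi(1)=\Phi(2)$ for all $\tau\ge1$.

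\emph{Sequence.} Let $N=\lfloor n/(4m'b)\rfloor\ge1$. For each decision mode $i$, use $b$ consecutive groups of $N$ blocks, with independent uniform outcomes $o$. Maintain an interval of integers, initially $[0,2^b)$. All blocks in a group use the midpoint $j$ of the current interval as their tag. Let $Z$ be the sum of the outcomes in the group. If $Z>0$, keep the part of the interval below $j$, and otherwise keep the rest. After $b$ groups one integer remains, and we take it as $\theta_i$. In every group, the benchmark then dwells two steps in the decision mode if $Z>0$, and one step otherwise. Fill the leftover epochs with alternating outcome modes, where no strategy pays less than the benchmark. The sequence and the thresholds are drawn before the interaction begins.

\emph{Regret.} At $\epsilon=0$, the dynamics do not depend on the thresholds. The outcome of a block is announced only after the learner has left the decision mode, so it is independent of the learner's $\tau$. The learner therefore pays at least $\Phi(1)$ per block in expectation. As $\epsilon\downarrow0$, the benchmark keeps its table, and its expected cost in a group tends to
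\[
N\Phi(1)-s(v_1-v_2)\,\E\max(Z,0)\le N\Phi(1)-c\sqrt N .
\]
Here we used $\E|Z|\ge(\E Z^2)^{3/2}(\E Z^4)^{-1/2}\ge\sqrt{N/3}$.

It remains to pass to the limit for the learner. The transition kernels at $\epsilon$ and at $0$ differ by at most $\epsilon m$ in total variation. Fix the sequence and the thresholds, for which there are finitely many choices. The law of any fixed number of steps then converges in total variation as $\epsilon\downarrow0$. Costs are nonnegative, so truncation and monotone convergence show that the $\liminf$ of the learner's expected cost is at least its value at $\epsilon=0$. For small $\epsilon>0$, the average regret is thus at least $cm'b\sqrt N\ge c\sqrt{nm\ln m}$. Some choice of sequence and thresholds attains the average. \hfill$\blacksquare$

\textbf{Proof of Proposition~\ref{prop:steady}.} Let $s=\al/4$, $B=0$ and $x_0=1$. Alternate between the modes $(A,Q)=(\sqrt s,1/4)$ and $(A,Q)=(0,1)$. Use the noise of the first coordinate above, so that $x_{t+1}^2=1+A^2x_t^2$. Both modes have $\phi^{ij}(1)\le s<\al$, so both dwell times equal one. The steady-state formula charges $\frac1{4(1-s)}+1$ for each pair of epochs. Every strategy enters the first mode with $x^2=1$ and the second with $x^2\ge1+s$, so it pays at least $\frac14+1+s$. The difference is $s-\frac s{4(1-s)}\ge\frac{2s}3=\frac{\al}6$ for each pair of epochs. \hfill$\blacksquare$

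\end{document}
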